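# Space-Optimal Robust Frequency Sketches for Distributed Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

When distributed streams overlap, a sketch must count each item once, however often it is observed or forwarded. Hadjieleftheriou, Byers and Kollios obtained such a sketch for frequency queries by placing Flajolet-Martin sketches inside a Count-Min matrix. We determine the space that this problem requires, under a stronger error guarantee. Let $\mathrm{res}_k$ be the total frequency of all but the $k$ most frequent values, and let $\eta\le\epsilon$. Using shared random hash functions, we construct an order- and duplicate-insensitive sketch whose estimate of a frequency $f$ lies in $[f,\,(1+\epsilon)f+\eta\,\mathrm{res}_k]$ with probability $1-\delta$. For values and identifiers from a domain of size $N$, it always fits in

$$O\!\left(\Big(\frac{k}{\epsilon^2}+\frac1{\epsilon\eta}\Big)\log\frac1\delta+(k+1)\log\log N\right)$$

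bits. For $\epsilon,\delta\le 1/100$ and sufficiently large $N$, we prove a matching lower bound for all one-way protocols. We also prove a lower bound for order- and duplicate-insensitive rank sketches. Our bounds concern the bits stored and transmitted; running time is not optimized.

## 1 Introduction

Many monitoring tasks collect data at several places and query it at one. Routers log the packets of each flow, and an operator asks for the size of a flow across the network. Sensors record readings, and a base station asks how often a reading occurred. In both cases the same observation can arrive many times, because a packet crosses several routers or because a summary is sent along several paths. The safest summaries for this environment depend only on the *set* of observations. The aggregated summary is then identical to the one that a central observer would have built.

Hadjieleftheriou, Byers and Kollios [10] proposed the CM-FM sketch for this purpose. It estimates the frequency $f$ of a value in a data set $D$ to within $\epsilon f+\eta|D|$, using $O(\eta^{-1}\epsilon^{-2}\log^2(1/\delta)\log N)$ bits. Better distinct counters remove some of the logarithms but leave the product $\eta^{-1}\epsilon^{-2}$. Sampling distinct items reduces this product to $(\epsilon\eta)^{-1}$. However, it spends logarithmically many bits per item, and a single dominant value can fill the whole sample. For skewed data one would like the additive error to ignore the $k$ largest frequencies altogether.

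We give a sketch that is optimal in all of these parameters at once (Theorems 2 and 5), under the assumptions stated in the abstract. For the error measure of [10] with $\eta\le\epsilon$, its size is $O((\epsilon\eta)^{-1}\log(1/\delta)+\log\log N)$ bits. Excluding one more large frequency from the error costs $O(\epsilon^{-2}\log(1/\delta)+\log\log N)$ bits. This is what a dedicated distinct counter for that value would cost, although no host knows in advance which values are large. The sketch also restores, with probability $1-\delta$, the one-sided error of Count-Min.

The main difficulty is to record the magnitudes of many counters in few bits. The record must be independent of the order of the merges and must never overflow. We achieve this with a family of trie-shaped upper bounds that is closed under minima. We then turn to rank queries, which underlie the second problem of [10]. There we show that order- and duplicate-insensitive sketches can beat sampling by at most a factor $O(\log(\epsilon^{-2}\log(1/\delta)))$, when identifiers are sufficiently numerous and at most a constant factor longer than values (Theorem 6).

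## 2 Problem Setting

An *item* is a pair $(\alpha,x)\in[N]\times[N]$, where $N\ge4$. Here $\alpha$ is a *value*, such as a flow, and $x$ is an *identifier*, such as a packet number. Hosts observe streams of items, which may overlap, and $D$ denotes the set of distinct items in their union. The frequency of $\alpha$ is $f_\alpha=|\{x:(\alpha,x)\in D\}|$. We write $\mathrm{res}_k(D)$ for the sum of all but the $k$ largest frequencies, so that $\mathrm{res}_0(D)=|D|$.

As in the analysis of [10], hash functions are perfectly random. They are shared by the hosts, independent of the data, and not counted in the size. Section 5 discusses their cost.

**Definition 1** (Robustness). A *robust sketch of $B$ bits* provides, for every outcome of the hash functions, a map $\mathcal S$ from sets of items to $\{0,1\}^B$ and an operation that computes $\mathcal S(D_1\cup D_2)$ from $\mathcal S(D_1)$ and $\mathcal S(D_2)$.

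An insertion is a union with the sketch of one item. A robust sketch is therefore order- and duplicate-insensitive. In the terminology of [10], every union of sketches *equals* the master sketch.

**Definition 2** (Accuracy). An estimator is *$(\epsilon,\eta,k,\delta)$-accurate* if, for all $D$ and $\alpha$,
$$\Pr\big[|\hat f_\alpha-f_\alpha|>\epsilon f_\alpha+\eta\,\mathrm{res}_k(D)\big]\le\delta .$$

### 2.1 Flajolet-Martin Registers

A *level* is a random hash value $\ell\in\{1,\dots,J\}$ with $\Pr[\ell>y]=2^{-y}$ for integers $0\le y<J$. A *register* holds the largest level inserted into it, or $0$ if it is empty [7]. Write $t^+=\max(t,0)$. For a register $R$ fed with $a$ independent levels, and an integer $y\ge0$,

$$\Pr[R>y]\le a2^{-y},\qquad \mathbb E\,(\ell-y)^+\le 2^{1-y}. \tag{1}$$

If a nonnegative integer variable $Y$ satisfies $\Pr[Y\ge h]\le c2^{-h}$ for all $h\ge1$, then

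$$\mathbb E\,(3/2)^Y=1+\sum_{h\ge1}\tfrac13(3/2)^h\Pr[Y\ge h]\le1+c. \tag{2}$$

We also use the Dvoretzky-Kiefer-Wolfowitz (DKW) inequality [16]. The empirical distribution function of $b$ independent samples is everywhere within $\gamma$ of the true one, except with probability $2e^{-2b\gamma^2}$.

### 2.2 Other Related Work

Duplicate-insensitive aggregation was developed in [4, 18]. Cormode and Muthukrishnan [6] also nested distinct counters inside frequency sketches. The optimal space for a single distinct count was settled in [2, 12, 14], and Karayel [15] attained it with a robust sketch. His counters, placed in a Count-Min matrix with a median over rows, give an $(\epsilon,\eta,k,\delta)$-accurate sketch of
$$O\big((k+\eta^{-1})(\epsilon^{-2}+\log\log N)\log(1/\delta)\big)$$
bits. For $k\le\epsilon/\eta$, Theorem 2 improves this by a factor $\Omega(1/\epsilon)$. For every $k$ it separates $\log\log N$ from $\log(1/\delta)$.

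Distinct sampling [8, 18] handles $k=0$ with $O((\epsilon\eta)^{-1}\log(1/\delta))$ stored items. Our sketch uses that many *bits*, plus $O(\log\log N)$. Work on heavy distinct hitters [1, 22] concentrates on identifying the large values. The fixed-size structure of Afek et al. [1] needs about $\eta^{-1}\epsilon^{-2}$ registers for error $\epsilon f+\eta|D|$, and its state depends on the arrival order.

Several of our ingredients are borrowed. Sharing registers among values is due to work such as [23]. Correcting the distribution of a value's registers by that of the background noise is the principle of Ting's combination of Count-Min and HyperLogLog [21], the closest earlier estimator. Storing registers relative to a cut-off comes from [14], and raising the cut-off only when a bit budget is exceeded comes from [15]. Closure operators describe mergeable sketches in [20], and are used for single counts of fixed capacity in [13]. The regular profiles of Section 3.2, and the resulting tight bound, are new to the best of our knowledge.

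## 3 Distributed Frequency Sketches

### 3.1 CM-FM Basics

The Count-Min sketch [5] hashes each value to one counter in each row of a matrix and answers with the smallest of these counters. CM-FM replaces every counter by a distinct counter with relative error $\epsilon$ and failure probability $\delta_f$. In our notation its guarantee is the following.

**Theorem 1** ([10, Theorem 2]). *With $d=\lceil\ln(1/\delta_c)\rceil$ rows of width $\lceil(1+\epsilon)e/\eta\rceil$, we have $\hat f_\alpha\ge(1-\epsilon)f_\alpha$ with probability at least $(1-\delta_f)^d$, and $\hat f_\alpha\le(1+\epsilon)f_\alpha+\eta|D|$ with probability at least $(1-\delta_f)^d(1-\delta_c)$.*

### 3.2 An Optimal Sketch: Design and Theory

We first build a *basic sketch*, whose size has $\log(k/\delta)$ in place of $\log(1/\delta)$. It accepts any integer $k\ge1$ and any $\eta>0$, $0<\epsilon\le1$ and $0<\delta\le1/2$. Set

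$$\gamma=\frac{\epsilon}{256},\quad b=\Big\lceil\frac3{\gamma^2}\Big\rceil,\quad w=1+\Big\lceil\frac{2\epsilon}{\eta k}\Big\rceil,\quad Q=\Big\lceil\frac{6k}\delta\Big\rceil,\quad J=\lceil\log_2(32bN^2)\rceil .$$

Let $r$ be the least odd integer with $r\ge4\ln(3(Q+1)/\delta)$, and let $W=2^\omega$ be the least power of two with $W\ge80k$.

**Registers.** There are $r$ rows of $W$ buckets, and each bucket is a $b\times w$ array of registers. We use the following independent hash values.

- Each value $\beta$ has a uniform *fingerprint* $p(\beta)\in[Q]$.
- Each fingerprint $\phi$ has, for each row $i$, a uniform string $\sigma_i(\phi)\in\{0,1\}^{\omega+J}$. Its first $\omega$ bits are the bucket of $\phi$ in that row.
- For each row $i$ and each $g\in[b]$, each value $\beta$ has a uniform column $\chi_{i,g}(\beta)\in\mathbb Z_w$, and each item $t$ has a level $\ell_{i,g}(t)$.

For every $i$ and $g$, an item $t=(\beta,x)$ inserts $\ell_{i,g}(t)$ into the register $R(i,j,g,\chi_{i,g}(\beta))$, where $j$ is the bucket of $p(\beta)$ in row $i$.

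We will store each bucket relative to a cut-off level. Writing all $rW$ cut-offs explicitly would take about $kr\log\log N$ bits, which is too many. We describe them through a shared upper bound instead.

**Profiles.** A *profile* is a function $u:[Q]\times[r]\to\{0,\dots,J\}$. Profiles are ordered pointwise. The *raw profile* $z_D(\phi,i)$ is the largest level inserted in row $i$ by an item with fingerprint $\phi$, or $0$ if there is none.

Regard each bucket as the root of a binary trie. A *node of height $h\ge1$* is a row together with a string of $\omega+h$ bits, and its parent is obtained by deleting the last bit. Let $P_h(\phi,i)$ be the node in row $i$ given by the first $\omega+h$ bits of $\sigma_i(\phi)$. These nodes form the *paths* of $\phi$. A *forest* is a set of nodes that contains all their ancestors of positive height.

**Definition 3** (Regular Profile). A profile $u$ is *regular* if there is a *base* $L\in\{0,\dots,J\}$ with $u\ge L$ such that, for $T=\{P_h(\phi,i):1\le h\le u(\phi,i)-L\}$, the following hold.

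- **(R1)** If $P_h(\phi,i)\in T$, then $u(\phi,i)\ge L+h$.
- **(R2)** For every $\phi$, $\ \sum_i\big(u(\phi,i)-\min_{i'}u(\phi,i')\big)\le6r$.
- **(R3)** $T$ is covered by the paths of a set $\Psi$ of at most $2k$ fingerprints together with a forest $T'$ of at most $8kr$ nodes.

Thus a level that is $h$ above the base is recorded with $h$ extra bits identifying its owner. A few owners may rise arbitrarily high, but by (R2) they do so in all rows together.

**Property 1** (Closure). Every profile $z$ has a least regular profile $\mathrm{cl}(z)\ge z$.

*Proof.* The constant profile $J$ is regular, so it suffices to show that regular profiles are closed under minima. Let $u_1,u_2$ be regular with bases $L_1\le L_2$. We check $u=\min(u_1,u_2)$ with base $L_1$.

For (R1), suppose that $P_h(\phi,i)=P_h(\psi,i)$ and $u(\psi,i)\ge L_1+h$. Then (R1) for $u_1$ gives $u_1(\phi,i)\ge L_1+h$. The same bound for $u_2$ is trivial if $L_1+h\le L_2$. Otherwise it follows from (R1) for $u_2$ at height $L_1+h-L_2\le h$.

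For (R2), the minimum of $u(\phi,\cdot)$ equals that of $u_a(\phi,\cdot)$ for some $a\in\{1,2\}$, and $u\le u_a$. For (R3), the set $T$ of $u$ is contained in that of $u_1$. $\square$

**The stored sketch.** Let $u_D=\mathrm{cl}(z_D)$. The *ceiling* $\bar u(i,j)$ is the maximum of $u_D(\phi,i)$ over the fingerprints in bucket $j$ of row $i$, or $0$ if there are none. It bounds every register of that bucket. The *cut-off* $q(i,j)$ is the least integer $y\ge1$ with

$$\sum_{g,c}\big(R(i,j,g,c)-y\big)^+\le20bw\qquad\text{and}\qquad\bar u(i,j)\le y+20bw. \tag{3}$$

The basic sketch consists of $u_D$, the cut-offs, and the truncated registers $\max(R(i,j,g,c),q(i,j))$.

**Property 2** (Union). The basic sketch of $D=D_1\cup D_2$ can be computed from those of $D_1$ and $D_2$.

*Proof.* A regular profile dominates $z_D=\max(z_{D_1},z_{D_2})$ exactly when it dominates $u_{D_1}$ and $u_{D_2}$. Hence $u_D=\mathrm{cl}(\max(u_{D_1},u_{D_2}))$. Registers and ceilings grow with the data set. The cut-off of a bucket for $D$ is therefore at least the larger, $q_0$, of its two earlier cut-offs. The entrywise maximum of the two stored arrays is $\max(R,q_0)$. This suffices to test (3) for every $y\ge q_0$, and then to truncate at the new cut-off. $\square$

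**Property 3** (Size). For every data set and every outcome of the hash functions, the basic sketch can be encoded in
$$O\big((k\epsilon^{-2}+(\epsilon\eta)^{-1})\log(k/\delta)+k\log\log N\big)\ \text{bits}.$$

*Proof.* Choose the lexicographically first witnesses $L,\Psi,T'$ for $u_D$, and write down $L$ and $\Psi$. For each $\phi\in\Psi$, write $\min_i u_D(\phi,i)$ and then the $r$ differences in unary. Write the forest $T\cap T'$ using two bits per root and per node, which say which children are present. By (R1) and (R3) these data determine $T$, and by (R1) the pair $L,T$ determines $u_D$. Since $\log Q=O(r)$ and $W=O(k)$, the cost is $O(k(r+\log J))$.

The integer $\max(1,\bar u)$ satisfies (3), so $\bar u-20bw\le q\le\max(1,\bar u)$. A cut-off thus costs $O(\log(bw))$ bits given its ceiling. The numbers $(R-q)^+$ of a bucket take at most $21bw$ bits in unary. The total is $O(rWbw+k\log J)$, which is the stated bound. $\square$

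**Estimation.** To query $\alpha$, consider its bucket $j$ in row $i$. For integers $y\ge q(i,j)$, the stored data determine

$$\hat G(y)=\tfrac1b\big|\{g:R(i,j,g,\chi_{i,g}(\alpha))\le y\}\big|,\qquad \hat G'(y)=\tfrac1b\big|\{g:R(i,j,g,\chi_{i,g}(\alpha)+1)\le y\}\big| .$$

The first function sees $\alpha$ together with noise, and the second sees only noise. Take the least $y\ge q(i,j)$ with $\hat G(y)\ge1/2$, and set

$$e_i=\frac{\ln\big(\hat G(y)/\hat G'(y)\big)}{\ln(1-2^{-y})}+8\gamma2^y,$$

or $e_i=0$ if $\hat G'(y)=0$. The estimate $\hat f_\alpha$ is the median of $e_1,\dots,e_r$, rounded down.

The final sketch splits the values into groups and keeps one basic sketch per group. Its guarantee is our main result.

**Theorem 2.** *Let $0<\eta\le\epsilon\le1$ and $0<\delta\le1/2$, and let $k\ge0$ be an integer. With shared random hash functions, there is a robust sketch of*
$$O\!\left(\Big(\frac{k}{\epsilon^2}+\frac1{\epsilon\eta}\Big)\log\frac1\delta+(k+1)\log\log N\right)$$
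*bits such that, for every $D$ and $\alpha$, with probability at least $1-\delta$,*
$$f_\alpha\le\hat f_\alpha\le(1+\epsilon)f_\alpha+\eta\,\mathrm{res}_k(D). \tag{4}$$

The proof rests on two claims about the basic sketch. The first says that taking the closure raises the ceilings very little. Fix $D$, and put $F=\mathrm{res}_k(D)$ and $\tau=1+F/k$. Given the fingerprint map $p$, let the *mass* $a_\phi$ be the total frequency of the values with fingerprint $\phi$. Define

$$L_\phi=\big\lceil\log_2\big(b\max(\tau,a_\phi)\big)\big\rceil,\qquad v(\phi,i)=\max\big(L_\phi,z_D(\phi,i)\big).$$

The choice of $J$ ensures that $v\le J$.

**Claim 3.** *For every fixed $p$, with probability at least $1-(Q+1)e^{-r}$, every ceiling $\bar u(i,j)$ is at most the largest $v(\phi,i)$ among the fingerprints in that bucket.*

*Proof.* We exhibit a regular profile above $z_D$. Let $L=\lceil\log_2(b\tau)\rceil$ and
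$$T=\{P_h(\phi,i):1\le h\le v(\phi,i)-L\}.$$
Let $u^*(\phi,i)$ be $L$ plus the number of heights $h$ with $P_h(\phi,i)\in T$. Then $u^*\ge v\ge z_D$, and $u^*$ satisfies (R1) with base $L$ and node set $T$. Moreover, $u^*$ and $v$ have the same maximum on each bucket. If $u^*$ is regular, then $u_D\le u^*$ and the claim follows.

Let $\Psi$ contain the fingerprints of the $k$ most frequent values and all fingerprints of mass above $\tau$. Then $|\Psi|\le2k$. The fingerprints outside $\Psi$ have $L_\phi=L$ and total mass at most $F$.

*Condition (R2).* By (1), for $h\ge1$ the expected number of $\psi$ with $v(\psi,i)\ge L+h$ is at most $2k+bF2^{1-L-h}\le3k$. Fix $\phi$, and let $Y_i=u^*(\phi,i)-L_\phi\ge0$. For $h\ge1$, the event $Y_i\ge h$ requires one of two things.

- We have $z_D(\phi,i)\ge L_\phi+h$. By (1), this has probability at most $2\cdot2^{-h}$.
- Some $\psi\ne\phi$ with $v(\psi,i)\ge L_\phi+h$ shares the path of $\phi$ up to height $L_\phi+h-L\ge h$. The strings $\sigma_i$ are independent of $v$, so this has probability at most $3k/(W2^h)\le2^{-h}$.

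By (2), $\mathbb E(3/2)^{Y_i}\le4$. The rows are independent, so
$$\Pr\Big[\sum_iY_i>6r\Big]\le\big(4\,(2/3)^6\big)^r\le e^{-r}.$$
Since $\min_iu^*(\phi,i)\ge L_\phi$, condition (R2) fails for some $\phi$ with probability at most $Qe^{-r}$.

*Condition (R3).* Let $T'$ be the part of $T$ contributed by the fingerprints outside $\Psi$. It is a forest, and
$$|T'|\le\sum_i\sum_{\phi\notin\Psi}(z_D(\phi,i)-L)^+ .$$
The terms are independent. By (1), each satisfies the hypothesis of (2) with $c=2a_\phi/\tau$, and these constants sum to at most $2kr$. Hence $\Pr[|T'|>8kr]\le e^{2kr}(2/3)^{8kr}\le e^{-r}$. $\square$

**Claim 4.** *The basic sketch satisfies (4) with probability at least $1-\delta$.*

*Proof.* The probability that $\alpha$ shares its fingerprint with another value among the $k$ most frequent is at most $k/Q$. By Markov's inequality, the remaining values add more than $F/k$ to the mass of $p(\alpha)$ with probability at most $k/Q$. So, except with probability $\delta/3$, we have $a_{p(\alpha)}\le f_\alpha+F/k$. Fix such a map $p$, and put

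$$\nu=1+f_\alpha+\frac{2F}{kw},\qquad y^*=\lceil\log_2(4\nu)\rceil .$$

Then $2\le y^*<J$ and $2^{y^*}<8\nu$.

Consider row $i$ and the bucket of $\alpha$ in it. Extend $\hat G$ and $\hat G'$ to all $y$ using the untruncated registers. Given $\sigma_i$, each is the empirical distribution function of $b$ independent, identically distributed registers. Let $G$ and $G'$ be the corresponding true distribution functions. Call the row *good* if:

- **(G1)** the fingerprints in the bucket other than $p(\alpha)$ have total mass at most $F/k$;
- **(G2)** the registers of the bucket satisfy $\sum_{g,c}(R-y^*)^+\le20bw$;
- **(G3)** $|\hat G-G|\le\gamma$ and $|\hat G'-G'|\le\gamma$ everywhere.

By the argument just used for $p$, (G1) fails with probability at most $2k/W\le1/40$. Fix $\sigma_i$ satisfying (G1). The bucket then holds at most $f_\alpha+2F/k\le w\nu$ items. By (1), the sum in (G2) has mean at most $bw\nu2^{1-y^*}\le bw/2$, so (G2) fails with probability at most $1/40$. By the DKW inequality, (G3) fails with probability at most $4e^{-6}<1/100$.

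Each row is thus good with probability above $0.9$. Goodness does not involve the profile, so these events are independent. By Hoeffding's inequality, most rows are good except with probability $e^{-0.32r}\le\delta/3$. The conclusion of Claim 3 also fails with probability at most $\delta/3$. Assume that neither failure occurs, and consider a good row.

*The cut-off is at most $y^*$.* Let $\phi$ be a fingerprint in the bucket. By (G2), $z_D(\phi,i)\le y^*+20bw$. Also $\max(\tau,a_\phi)\le w\nu$, so $L_\phi\le\log_2(2bw\nu)\le y^*+20bw$. By Claim 3, the ceiling is at most $y^*+20bw$. Hence $y^*$ satisfies (3).

*The row estimate is accurate.* An item of another value in the bucket reaches a given register with probability $1/w$. Hence $1-G(y^*)\le\nu2^{-y^*}\le1/4$, and so $\hat G(y^*)\ge1/2$. The level $y$ chosen by the estimator therefore satisfies $1\le y\le y^*$.

The contribution of the other values has the same distribution in columns $\chi_{i,g}(\alpha)$ and $\chi_{i,g}(\alpha)+1$. It is independent of the levels of the items of $\alpha$, which reach only the first of these columns. Thus, for every level $1\le y<J$,

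$$G(y)=G'(y)\,(1-2^{-y})^{f_\alpha}. \tag{5}$$

At the chosen level, $\hat G(y)\ge1/2$. Then (G3) and $G'\ge G$ show that $G,G',\hat G,\hat G'$ are all at least $1/4$ there. Consequently $\ln(\hat G/\hat G')$ is within $8\gamma$ of $\ln(G/G')$. Since $|\ln(1-2^{-y})|\ge2^{-y}$, equation (5) gives

$$f_\alpha\le e_i\le f_\alpha+16\gamma2^y\le f_\alpha+\epsilon\nu/2 .$$

The median obeys the same bounds. Let $E=\epsilon f_\alpha+\eta F$. The choice of $w$ gives $\epsilon\nu\le\epsilon+E$. If $E\ge\epsilon$, the median lies in $[f_\alpha,f_\alpha+E]$, and so does its integer part. If $E<\epsilon$, the median lies in $[f_\alpha,f_\alpha+1)$, and its integer part is $f_\alpha$. $\square$

*Proof of Theorem 2.* For $k=0$ use the sketch for $k=1$. This is within the size bound because $\eta\le\epsilon$. Now let $k\ge1$ and $\rho=\lceil\ln(1/\delta)\rceil$. If $k\le\rho$, then $\log(k/\delta)=O(\log(1/\delta))$, and the basic sketch suffices by Properties 2 and 3 and Claim 4.

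Otherwise, hash the values uniformly into $\lceil k/\rho\rceil\le2k/\rho$ groups. For each group keep a basic sketch with parameters
$$k_0=12\rho+1,\qquad\epsilon,\qquad\eta_0=\frac{\eta k}{6\rho},\qquad\delta/2 .$$
The result is robust, and summing Property 3 over the groups gives the stated size.

Call a value *large* if it is among the $k$ most frequent or has frequency above $F/k$. There are at most $2k$ large values. We use the Chernoff bound $\Pr[X\ge6\mu]\le2^{-6\mu}$, valid for sums of independent $[0,1]$ variables with total mean at most $\mu$. Consider the values other than $\alpha$ in the group of $\alpha$. Except with probability $2\cdot2^{-6\rho}\le\delta/2$, at most $12\rho$ of them are large, and the rest have total frequency at most $6\rho F/k$. The items $D'$ of this group then satisfy $\eta_0\,\mathrm{res}_{k_0}(D')\le\eta F$. Claim 4 applied to $D'$ completes the proof. $\square$

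### 3.3 A Matching Lower Bound

The size in Theorem 2 cannot be reduced by giving up robustness or one-sided error. Consider a single host that sends one message about its stream. The aggregation point holds a second stream in full and estimates frequencies in the union. Every one-pass streaming algorithm, and every union of sketches, yields such a protocol.

The proof applies the majority encoding of Jayram, Kumar and Sivakumar [11] to many values at once, with a large alphabet as in Jayram and Woodruff [12].

**Theorem 5.** *Let $0<\eta\le\epsilon\le1/100$ and $0<\delta\le1/100$, and let $k\ge0$ be an integer. Put $d=\lceil\epsilon^{-2}\ln(2/\delta)\rceil$, and assume $N\ge\max(k+\epsilon/\eta,\,2d)$. Every $(\epsilon,\eta,k,\delta)$-accurate one-way protocol with shared randomness has message length*
$$B=\Omega\!\left(\Big(\frac{k}{\epsilon^2}+\frac1{\epsilon\eta}\Big)\log\frac1\delta+(k+1)\log\log N\right).$$

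*Proof.* Suppose that each of $n$ independent uniform symbols from $[K]$ can be recovered from the message with probability $3/4$. Fano's inequality and the superadditivity of information for independent variables then give

$$B\ge n\big(\tfrac34\log_2K-1\big). \tag{6}$$

Let $m=k+\lfloor\epsilon/\eta\rfloor$ and $K=\lfloor1/(8\delta)\rfloor\ge12$. Let $s$ be the largest odd integer at most $(33\epsilon)^{-2}$. The host has uniform symbols $x_{\alpha,i}\in[K]$ for $\alpha\in[m]$ and $i\in[s]$. Both sides see independent uniform bits $\xi_{i,y,c}$ for $i\in[s]$, $y\in[K]$ and $c\in[d]$. Identifiers are pairs in $[d]\times\{0,1\}$. The host gives each $\alpha\in[m]$ the $d$ identifiers
$$\big(c,\ \mathrm{majority}_{i\in[s]}\ \xi_{i,x_{\alpha,i},c}\big),\qquad c\in[d].$$

To test whether $x_{\alpha,i}=y$, the aggregation point takes as its stream the value $\alpha$ with the identifiers $(c,\xi_{i,y,c})$, $c\in[d]$. In the union, $f_\alpha$ equals $d$ plus the number of positions $c$ at which the two bits differ. For fixed symbols the positions are independent. Each differs with probability $1/2$ if $y\ne x_{\alpha,i}$, and with probability $1/2-\theta$ otherwise, where
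$$\theta=\binom{s-1}{(s-1)/2}2^{-s}\ge\frac1{3\sqrt s}\ge11\epsilon .$$

By Hoeffding's inequality, $f_\alpha$ is within $\epsilon d$ of its mean except with probability $\delta$. We have $f_\alpha\le2d$ and $\mathrm{res}_k(D)\le(m-k+1)d$, so the permitted estimation error is at most $4\epsilon d$. The two possible means are at least $11\epsilon d$ apart. The test therefore errs with probability at most $2\delta$.

Running the test for all $y\in[K]$ recovers $x_{\alpha,i}$ with probability at least $3/4$. By (6), $B=\Omega(ms\log(1/\delta))$, which is the first term.

For the second term, give $\max(k,1)$ values the frequencies $4^{x_\alpha}$, with the $x_\alpha$ independent and uniform in $\{1,\dots,\lfloor\log_4N\rfloor\}$. Leave the second stream empty. The permitted error is at most $2\epsilon f_\alpha$, so an accurate estimate determines $x_\alpha$. Our assumptions imply $\log_4N\ge8$, and (6) gives $B=\Omega((k+1)\log\log N)$. $\square$

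## 4 Distributed Rank Sketches

### 4.1 Basics

In this section values lie in $[M]$, where $M=2^\lambda\ge2$, and identifiers lie in $[N]$. The *rank* of $v$ is the number of items of $D$ with value at most $v$. We want to estimate any given rank to within $\epsilon|D|$ with probability $1-\delta$. Put $s=\lceil\epsilon^{-2}\ln(1/\delta)\rceil$. Keeping the $O(s)$ items of smallest hash value is a robust solution of $O(s\log(MN))$ bits [8, 18].

If duplicates need not be removed, a single stream can be summarized in $O(\epsilon^{-1}\log(MN))$ bits [9]. One might hope that robustness only adds the cost of a distinct counter to this. We show that the two costs nearly multiply.

### 4.2 The Cost of Insensitivity

**Theorem 6.** *Let $0<\epsilon,\delta\le1/100$ and $N\ge2s$. Every robust sketch that estimates each rank to within $\epsilon|D|$ with probability $1-\delta$ has size*
$$B=\Omega\Big(\frac{s\log M}{\log s}\Big).$$

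For $N\le M^{O(1)}$, sampling is thus within a factor $O(\log s)$ of optimal. The proof uses the chain rule over bit positions, as in lower bounds for comparing integers [17], and an information contraction step, as in distributed estimation [3]. Robustness enters through one observation: a few sketches determine the sketch of every set with one item removed.

*Proof.* Information is measured in nats, and $\mathcal H$ denotes the hash functions. Give each identifier $a\in[2s]$ an independent uniform value $V_a$. For $A\subseteq[2s]$, let $X_A$ be the sketch of $\{(V_a,a):a\in A\}$.

Fix $A$ of size $s+1$, and label its members by distinct strings of $t=\lceil\log_2(s+1)\rceil$ bits. Form the $2t$ subsets of $A$ obtained by fixing one bit of the label. Those that avoid $a$ have union $A\setminus\{a\}$. The $2t$ sketches of these subsets therefore determine $X_A$ and every $X_{A\setminus\{a\}}$. Since the $V_a$ are independent,
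$$\sum_{a\in A}I(X_{A\setminus\{a\}},X_A;\,V_a\mid\mathcal H)\le2tB .$$
Sum over $A$ and use $\binom{2s}{s+1}\le\binom{2s}s$. Some set $C$ of size $s$ then satisfies
$$\sum_{a\notin C}I(X_C,X_{C\cup\{a\}};\,V_a\mid\mathcal H)\le2tB .$$

Write $Z_a=X_{C\cup\{a\}}$ and $Y=(\mathcal H,(V_c)_{c\in C})$. The sketch $Z_a$ is a function of $\mathcal H$, $X_C$ and $V_a$, and $V_a$ is independent of $Y$. Each summand therefore equals $I(Z_a;V_a\mid Y)$. Apply the chain rule to the bits of $V_a$, most significant first. For some position $j$,

$$\sum_{a\notin C}I(Z_a;\,V_{a,j}\mid Y,V_{a,<j})\le2tB/\lambda. \tag{7}$$

We now define two hypotheses, $+$ and $-$. Let $\theta=4\epsilon$. Draw $Y$ as before, and draw a uniform prefix $\pi$ of $j-1$ bits. Independently for each $a\notin C$, the value $V_a$ starts with $\pi$, has next bit $0$ with probability $1/2\pm\theta$, and has uniform remaining bits.

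A tester sees $Y$, $\pi$ and all $Z_a$. It merges the $Z_a$ into the sketch of all $2s$ items. It then queries the largest value with prefix $\pi0$ and subtracts the known contribution of $C$. Except with probability $\delta$, the result is within $2\epsilon s$ of the number of $a\notin C$ whose $j$-th bit is $0$. By Hoeffding's inequality, comparing the result with $s/2$ errs with probability at most $\delta+e^{-8\epsilon^2s}\le2\delta$ under either hypothesis.

Let $\mathcal K$ be the Kullback-Leibler divergence between the two laws of the tester's view. By the Bretagnolle-Huber inequality, the two error probabilities sum to at least $\frac12e^{-\mathcal K}$. Hence

$$\mathcal K\ge\ln\frac1{8\delta}. \tag{8}$$

To bound $\mathcal K$ from above, fix $Y$, $\pi$ and $a$. Let $P_0$ and $P_1$ be the laws of $Z_a$ when the $j$-th bit is $0$ and $1$. Put $\bar P=(P_0+P_1)/2$ and, on its support, $\Delta=(P_0-P_1)/(P_0+P_1)$. Under the two hypotheses, $Z_a$ has the laws $\bar P\,(1\pm2\theta\Delta)$. Their divergence is at most their $\chi^2$ distance,
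$$\sum\bar P\,\frac{16\theta^2\Delta^2}{1-2\theta\Delta}\le32\theta^2\sum\bar P\Delta^2 .$$
By Pinsker's inequality, $Z_a$ carries at least $\frac12\sum\bar P\Delta^2$ nats about a uniform $j$-th bit.

The $Z_a$ are independent given $(Y,\pi)$, and this pair has the same law under both hypotheses. Averaging over it and using (7) gives $\mathcal K\le128\theta^2tB/\lambda$. Together with (8), this proves the theorem. $\square$

## 5 Discussion

### 5.1 The Sketch in Practice

We have not optimized constants or time. The expensive step is the closure. For each base $L$, one raises entries until $u\ge L$, (R1) and (R2) hold, and then tests (R3) by trying every $\Psi$. The closure is the minimum of the profiles that pass. After grouping, this takes $\exp(O(\log^2(1/\delta)))$ times a polynomial in the sketch size and $\log N$. It is polynomial for constant $\delta$, and it uses scratch memory beyond the stored sketch.

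A simpler variant omits the profile and the second condition of (3), and stores every cut-off explicitly. It is still robust, satisfies (4), and merges in polynomial time. It uses $O((k+1)\log(1/\delta)\log\log N)$ additional bits, so it remains optimal when $\log\log N=O(\epsilon^{-2})$.

### 5.2 Shared Randomness and Scope

Robustness and the size bound hold for every outcome of the hash functions, and accuracy depends only on the pair $(D,\alpha)$. Newman's argument [19] therefore applies. There are at most $N2^{N^2}$ such pairs. By the Chernoff and union bounds, some list of $O(N^2/\delta)$ outcomes violates (4) on at most a $2\delta$ fraction of its entries, for every pair. A shared seed of $O(\log(N/\delta))$ bits thus suffices, although the list is not explicit.

Theorem 6 assumes exact robustness. It says nothing about sketches whose state depends on the order of the merges, such as the QD-FM sketch of [10].

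## 6 Conclusion

With shared random hash functions, and in the parameter range of Theorem 5, duplicate-insensitive frequency estimation takes
$$\Theta\big((k\epsilon^{-2}+(\epsilon\eta)^{-1})\log(1/\delta)+(k+1)\log\log N\big)$$
bits. Exact agreement with the master sketch, a worst-case size bound and one-sided error together cost only a constant factor. It remains open to attain this bound with explicit hash functions and fast merges, and to close the factor $\log s$ for rank queries.

## References

[1] Y. Afek, A. Bremler-Barr, E. Cohen, S. Landau Feibish, and M. Shagam. Efficient distinct heavy hitters for DNS DDoS attack detection. arXiv:1612.02636, 2016.

[2] J. Błasiok. Optimal streaming and tracking distinct elements with high probability. In *Proc. of SODA*, 2018.

[3] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *Proc. of STOC*, 2016.

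[4] J. Considine, F. Li, G. Kollios, and J. Byers. Approximate aggregation techniques for sensor databases. In *Proc. of ICDE*, 2004.

[5] G. Cormode and S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *Journal of Algorithms*, 55(1), 2005.

[6] G. Cormode and S. Muthukrishnan. Space efficient mining of multigraph streams. In *Proc. of PODS*, 2005.

[7] P. Flajolet and G. N. Martin. Probabilistic counting algorithms for data base applications. *Journal of Computer and System Sciences*, 31(2), 1985. For maximum registers, see M. Durand and P. Flajolet, Loglog counting of large cardinalities, *Proc. of ESA*, 2003.

[8] P. Gibbons and S. Tirthapura. Estimating simple functions on the union of data streams. In *Proc. of SPAA*, 2001.

[9] M. Gupta, M. Singhal, and H. Wu. Optimal quantile estimation: beyond the comparison model. arXiv:2404.03847, 2024.

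[10] M. Hadjieleftheriou, J. W. Byers, and G. Kollios. Robust sketching and aggregation of distributed data streams. Technical report, Boston University, 2005.

[11] T. S. Jayram, R. Kumar, and D. Sivakumar. The one-way communication complexity of Hamming distance. *Theory of Computing*, 4, 2008.

[12] T. S. Jayram and D. P. Woodruff. Optimal bounds for Johnson-Lindenstrauss transforms and streaming problems with subconstant error. *ACM Transactions on Algorithms*, 9(3), 2013.

[13] B. Jiang, X. Wang, and T. Yao. Fixed-capacity limits of linearizable mergeable cardinality sketches: tight bounds and CapPCSA. arXiv:2611.40912, 2026.

[14] D. M. Kane, J. Nelson, and D. P. Woodruff. An optimal algorithm for the distinct elements problem. In *Proc. of PODS*, 2010.

[15] E. Karayel. An embarrassingly parallel optimal-space cardinality estimation algorithm. arXiv:2307.00985, 2023.

[16] P. Massart. The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality. *Annals of Probability*, 18(3), 1990.

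[17] P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. *Journal of Computer and System Sciences*, 57(1), 1998.

[18] S. Nath, P. B. Gibbons, S. Seshan, and Z. R. Anderson. Synopsis diffusion for robust aggregation in sensor networks. In *Proc. of SenSys*, 2004.

[19] I. Newman. Private vs. common random bits in communication complexity. *Information Processing Letters*, 39(2), 1991.

[20] S. Pettie and D. Wang. Information theoretic limits of cardinality estimation: Fisher meets Shannon. In *Proc. of STOC*, 2021.

[21] D. Ting. Approximate distinct counts for billions of datasets. In *Proc. of SIGMOD*, 2019.

[22] S. Venkataraman, D. Song, P. B. Gibbons, and A. Blum. New streaming algorithms for fast detection of superspreaders. In *Proc. of NDSS*, 2005.

[23] Q. Xiao, S. Chen, M. Chen, and Y. Ling. Hyper-compact virtual estimators for big network data based on register sharing. In *Proc. of SIGMETRICS*, 2015.
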